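\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\renewcommand{\P}{\mathrm{P}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}

\title{A short proof of bootstrap consistency for double/debiased machine learning estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
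\maketitle

\begin{abstract}
Lin and Han (2026) showed that the exchangeably weighted bootstrap is consistent for double/debiased machine learning (DML) estimators under the assumptions that make those estimators asymptotically normal. We give a short proof of their theorem by conditioning on the weights instead of the data. The original and bootstrapped estimators then become two cases of one estimator with fixed weights, and the bootstrap limit follows from Lyapunov's central limit theorem applied to a pair of replicates. From empirical process theory we use only symmetrization and Dudley's entropy bound. The proof also gives a smaller remainder and removes one condition on the weights.
\end{abstract}

\section{Introduction}

Double/debiased machine learning (DML) estimates a finite-dimensional parameter by solving an orthogonal moment equation on one part of the sample, with the nuisance functions learned on the rest. \citet{chernozhukov2018} proved that the resulting estimator is asymptotically normal, without any Donsker condition on the range of the learner.

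Whether it can be bootstrapped is a separate question, which \citet[Theorem 3.2]{lin2026} answered. For the exchangeable weights of \citet{praestgaard1993}, and with no further assumption on the model, they obtained a linear expansion of the bootstrapped estimator with an explicit remainder, and deduced that its conditional law is consistent. Earlier results in other semiparametric settings include those of \citet{cheng2010} and \citet{tang2024}.

The proof of \citet{lin2026}, the only one we know, has two demanding parts. The expansion requires bounds on the bootstrap empirical process. These are obtained from a multiplier inequality \citep{wellner1996} with an optimized cutoff, combined with the local maximal inequality of \citet{chernozhukov2014}. The conditional limit is then derived, following \citet{mason1992}, by permuting the weights and verifying the conditions of the rank central limit theorem of \citet{hajek1961}. The argument also draws on the normal approximation theorem of \citet{chernozhukov2018} and on its proof.

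This paper proves the whole theorem without any of these results. Given the weights and the training sample, the estimating function of a fold is a sum of independent terms. An entropy bound that is uniform over all probability measures applies in particular to weighted empirical measures, so this sum can be bounded directly. A single linearization then covers both the original estimator, whose weights all equal one, and its bootstrap version. For the limit law we take two independent weight vectors. After centering they are nearly orthogonal, so Lyapunov's theorem makes the two replicates asymptotically independent and normal. A one-line variance calculation turns this into conditional convergence.

The devices we combine are known. Conditioning on the weights was used for the bootstrapped mean by \citet{arenal1996}, who reached the conditional limit through zero-one laws, and by \citet{csorgo2012}. The use of two replicates goes back to \citet{hoeffding1952}; see \citet{bucher2019} for its general bootstrap form. Controlling the random radius in an entropy bound through the squared class is a standard step \citep{pollard1990,vdvw1996,vdvw2011}. Our linearization is a weighted and rearranged form of the Z-estimation argument in \citet{pakes1989}, \citet{chernozhukov2018} and \citet{lin2026}. What is new here is the proof assembled from these devices, together with the improvements recorded in Remark~\ref{rem:compare}.

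Section~\ref{sec:setup} defines the estimators, Section~\ref{sec:theory} states the assumptions and the theorem, and Section~\ref{sec:proof} gives the proof.

\paragraph*{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the $\ell_p$ norm, $\one$ for a vector of ones, and $\ind_A$ for the indicator of $A$. Inequalities between vectors hold coordinatewise. For a law $\P$, put $\P[f]=\int f\,d\P$ and $\|f\|_{\P,q}=(\P[|f|^q])^{1/q}$. The covering number $N(r,\cF,\|\cdot\|_{\Q,2})$ counts balls of radius $r$ whose centers need not lie in $\cF$. The symbol $\lesssim$ hides a factor that depends only on the fixed constants in the assumptions.

\section{Setup}\label{sec:setup}

\subsection{Double/debiased machine learning framework}

Let $X_1,\ldots,X_n$ be independent with law $\P=\P_X$. The target $\theta_0\in\Theta\subseteq\bR^d$ and the nuisance $\eta_0$, which lies in a convex subset $T$ of a normed space, satisfy
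\[
\P[\psi_0]=0,\qquad \psi_0:=\psi(\cdot;\theta_0,\eta_0),
\]
for a known score $\psi=(\psi_1,\ldots,\psi_d)^\top$. Fix $K\ge2$ and split the indices into deterministic folds $I_1,\ldots,I_K$ of size $m=n/K$. The estimator $\hat\eta_{0,k}$ of $\eta_0$ is computed from $\{X_i\}_{i\notin I_k}$.

Given a weight vector $w\in[0,\infty)^n$, let $\hat\theta_k^w\in\Theta$ be any point such that
\begin{equation}\label{eq:def}
\big\|\Psi_k^w(\hat\theta_k^w)\big\|\le\inf_{\theta\in\Theta}\big\|\Psi_k^w(\theta)\big\|+\epsilon_n,
\qquad\text{where }\ \Psi_k^w(\theta):=\frac1m\sum_{i\in I_k}w_i\,\psi(X_i;\theta,\hat\eta_{0,k}),
\end{equation}
and set $\hat\theta^w:=K^{-1}\sum_k\hat\theta_k^w$. The DML estimator is $\check\theta_0:=\hat\theta^{\one}$.

\subsection{Bootstrap procedure}

The bootstrapped estimator is $\check\theta_0^*:=\hat\theta^W$, for a random vector $W$ that is independent of the data and whose law depends only on $n$.

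\begin{assumption}\label{asp:weights}
The weights have the following properties.
\begin{enumerate}[itemsep=-.5ex,label=(\roman*)]
\item $W$ is exchangeable and nonnegative, and $\sum_{i=1}^nW_i=n$.
\item $\lim_{t_0\to\infty}\limsup_{n\to\infty}\sup_{t\ge t_0}t^2\,\P_W(W_1\ge t)=0$.
\item $n^{-1}\sum_{i=1}^n(W_i-1)^2\to c^2$ in probability, for a constant $c>0$.
\end{enumerate}
\end{assumption}

Efron's bootstrap, the Bayesian bootstrap and the double bootstrap are examples \citep[Section 3]{praestgaard1993}. We write
\[
a_n:=n^{-1/2}\,\E\Big[\max_{i\le n}W_i\Big],\qquad
\bG_n^*[f]:=\frac1{\sqrt n}\sum_{i=1}^n(W_i-1)f(X_i).
\]

\section{Theory}\label{sec:theory}

The conditions on the model are those of \citet[Assumptions 3.1--3.3]{lin2026}, who follow \citet{chernozhukov2018}. Fix constants $c_0,c_1,v>0$, $a>1$ and $q>2$, and positive null sequences $\delta_n,\tau_n,\Delta_n$ with
\[
\delta_n\ge n^{-1/2+1/q}\log n,\qquad n^{-1/2}\log n\le\tau_n\le\delta_n,\qquad \epsilon_n=o(\delta_nn^{-1/2}).
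\]
Put $\Theta_n:=\{\theta\in\Theta:\|\theta-\theta_0\|\le\tau_n\}$. The next two assumptions are imposed for all $n\ge3$ and all $\P$ in a class $\cP_n$. They involve a nonrandom set $\cT_n\subseteq T$ containing $\eta_0$.

\begin{assumption}\label{asp:moment}
The population moment satisfies the following.
\begin{enumerate}[itemsep=-.5ex,label=(\roman*)]
\item $\Theta$ contains the ball of radius $c_1n^{-1/2}\log n$ around $\theta_0$.
\item $(\theta,\eta)\mapsto\P[\psi(\cdot;\theta,\eta)]$ is twice continuously G\^ateaux differentiable on $\Theta\times T$.
\item The Jacobian $J_0:=\partial_{\theta^\top}\P[\psi(\cdot;\theta,\eta_0)]|_{\theta=\theta_0}$ has its singular values in $[c_0,c_1]$, and
\[
2\big\|\P[\psi(\cdot;\theta,\eta_0)]\big\|\ge\min\{\|J_0(\theta-\theta_0)\|,c_0\}\qquad\text{for all }\theta\in\Theta.
\]
\item $\|\partial_\eta\P[\psi(\cdot;\theta_0,\eta_0)][\eta-\eta_0]\|\le\lambda_n:=\delta_nn^{-1/2}$ for all $\eta\in\cT_n$.
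\end{enumerate}
\end{assumption}

\begin{assumption}\label{asp:score}
The score and the nuisance estimators satisfy the following.
\begin{enumerate}[itemsep=-.5ex,label=(\roman*)]
\item For each $k$, $\hat\eta_{0,k}\in\cT_n$ with probability at least $1-\Delta_n$.
\item $\Theta$ is bounded. For $\eta\in\cT_n$, the class $\cF_\eta:=\{\psi_j(\cdot;\theta,\eta):j\le d,\ \theta\in\Theta\}$ is suitably measurable and has a measurable envelope $F_\eta$ with $\|F_\eta\|_{\P,q}\le c_1$. The pair $(\cF,F)=(\cF_\eta,F_\eta)$ obeys
\begin{equation}\label{eq:entropy}
\sup_\Q N\big(\varepsilon\|F\|_{\Q,2},\cF,\|\cdot\|_{\Q,2}\big)\le(a/\varepsilon)^v,\qquad0<\varepsilon\le1,
\end{equation}
where $\Q$ ranges over finitely supported laws.
\item We have $r_n\le\delta_n\tau_n$, $r_n'\log^{1/2}(1/r_n')\le\delta_n$ and $\lambda_n'\le\delta_nn^{-1/2}$, where
\begin{align*}
r_n&:=\sup_{\eta\in\cT_n,\,\theta\in\Theta}\big\|\P[\psi(\cdot;\theta,\eta)-\psi(\cdot;\theta,\eta_0)]\big\|,\\
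r_n'&:=\sup_{\eta\in\cT_n,\,\theta\in\Theta_n}\big(\P\big[\|\psi(\cdot;\theta,\eta)-\psi_0\|^2\big]\big)^{1/2},\\
\lambda_n'&:=\sup_{r\in(0,1),\,\eta\in\cT_n,\,\theta\in\Theta_n}\big\|\partial_r^2\,\P\big[\psi(\cdot;\theta_0+r(\theta-\theta_0),\eta_0+r(\eta-\eta_0))\big]\big\|.
\end{align*}
\item The eigenvalues of $\P[\psi_0\psi_0^\top]$ are at least $c_0$.
\end{enumerate}
\end{assumption}

We keep three conventions of \citet{lin2026}. First, the condition on $r_n'$ is meant to make $r_n'$ close to $0$ and not to $1$, so $r_n'\le1/2$ for large $n$. Second, the moment is defined and smooth along the segments that appear in $\lambda_n'$. Third, the suprema of processes used below are measurable, jointly with the training sample, so that Fubini's theorem applies. The estimators themselves need not be measurable, and a superscript $o$ indicates outer probability.

Define $\bar\psi_0:=-J_0^{-1}\psi_0$, $\Sigma^2:=\P[\bar\psi_0\bar\psi_0^\top]$, $\gamma:=\min\{1-2/q,\,1/2\}$ and
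\[
\tilde\rho_n:=r_n'\log^{1/2}(1/r_n')+n^{1/2}(\lambda_n+\lambda_n'+\epsilon_n)+a_n^\gamma\log^{1/2}(1/a_n).
\]

\begin{theorem}[Bootstrap consistency]\label{thm:main}
Under Assumptions~\ref{asp:weights}, \ref{asp:moment} and \ref{asp:score}, uniformly over $\P_X\in\cP_n$, we have $\tilde\rho_n=o(1)$ and
\begin{equation}\label{eq:expansion}
\sqrt n(\check\theta_0^*-\check\theta_0)=\bG_n^*[\bar\psi_0]+O^o_{\P_{XW}}(\tilde\rho_n).
\end{equation}
With the same uniformity,
\begin{align}
\sup_{t\in\bR^d}\Big|\P_{W|X}\big(\sqrt nc^{-1}(\check\theta_0^*-\check\theta_0)\le t\big)-\P\big(N(0,\Sigma^2)\le t\big)\Big|&=o^o_{\P_X}(1),\label{eq:cons1}\\
\sup_{t\in\bR^d}\Big|\P_{W|X}\big(\sqrt nc^{-1}(\check\theta_0^*-\check\theta_0)\le t\big)-\P\big(\sqrt n(\check\theta_0-\theta_0)\le t\big)\Big|&=o^o_{\P_X}(1).\label{eq:cons2}
\end{align}
\end{theorem}

\begin{remark}\label{rem:compare}
Theorem~\ref{thm:main} contains Theorem 3.2 of \citet{lin2026}. They state \eqref{eq:expansion}--\eqref{eq:cons2} with the remainder
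\[
\rho_n^*=n^{-1/2+1/q}\log n+r_n'\log^{1/2}(1/r_n')+n^{1/2}(\lambda_n+\lambda_n'+\epsilon_n)+a_n^{(q-2)/(3q-2)}\log(1/a_n).
\]
For every $q>2$ we have $(q-2)/(3q-2)<\gamma$, so $\tilde\rho_n\le\rho_n^*$ as soon as $a_n\le1/e$. For $q\ge4$, for instance, the exponent of $a_n$ rises from less than $1/3$ to $1/2$. They also assume $\limsup_n\int_0^\infty\sqrt{\P_W(W_1\ge t)}\,dt<\infty$, which we do not need.
\end{remark}

\begin{remark}
The proof treats the weights and the training sample as fixed at the same time. It therefore applies unchanged if the bootstrap refits the nuisance on fold $k$ from $W$ and $\{X_i\}_{i\notin I_k}$, provided that the refitted estimator also satisfies Assumption~\ref{asp:score}(i).
\end{remark}

\section{Technical details}\label{sec:proof}

\paragraph*{Additional notation.}
Let $p:=\min\{q,4\}$, so that $\gamma=1-2/p$. Put
\[
\xi:=W-\one,\qquad A_n:=n^{-1/2}\max_{i\le n}W_i,\qquad \cE_n:=\{\|\xi\|^2\le(c^2+1)n\}.
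\]
By Assumption~\ref{asp:weights}, $A_n\ge n^{-1/2}$, $\P_W(\cE_n)\to1$, and $\|W\|^2=\|\xi\|^2+n\le(c^2+2)n$ on $\cE_n$. The function
\[
\omega(s):=\int_0^s\sqrt{\log(e+1/x)}\,dx
\]
is increasing and concave with $\omega(0)=0$, and hence subadditive. For $s\le1/2$, the Cauchy--Schwarz inequality gives $\omega(s)^2\le s\int_0^s\log(4/x)\,dx\lesssim s^2\log(1/s)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A uniform statement that fails does so along some sequence of laws in $\cP_n$. We therefore fix an arbitrary such sequence and take all stochastic orders along it, under the joint law of data and weights. Lemmas~\ref{lem:weights} and \ref{lem:maximal} are proved in Section~\ref{sec:aux}. The first gives $n^{-1/2}\le a_n\to0$, and so $n^{-1/2}\lesssim\tilde\rho_n\to0$.

In Steps I and II, $w$ is either $\one$ or $W$, and the fold $k$ is fixed. Abbreviate $\Psi=\Psi_k^w$, $\hat\theta=\hat\theta_k^w$, $\hat\eta=\hat\eta_{0,k}$ and $\hat\psi_\theta=\psi(\cdot;\theta,\hat\eta)$, and let
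\[
\bar w:=\frac1m\sum_{i\in I_k}w_i,\qquad \bH[f]:=\frac1m\sum_{i\in I_k}w_i\big(f(X_i)-\P[f]\big).
\]
Then
\begin{equation}\label{eq:decomp}
\Psi(\theta)=\bar w\,\P[\hat\psi_\theta]+\bH[\hat\psi_\theta].
\end{equation}
Lemma~\ref{lem:weights}, applied to the indicator vector of $I_k$, gives $\bar w=1+O_\P(n^{-1/2})$. We work on the event $\cE:=\cE_n\cap\{\hat\eta\in\cT_n\}$, whose probability tends to one.

\medskip
\textbf{Step I.} We show that
\begin{equation}\label{eq:H}
\sup_{\theta\in\Theta}\|\bH[\hat\psi_\theta]\|=O_\P(n^{-1/2}),\qquad
\sup_{\theta\in\Theta_n}\|\bH[\hat\psi_\theta-\psi_0]\|=O_\P(n^{-1/2}\tilde\rho_n).
\end{equation}
Condition on $W$ and $\{X_i\}_{i\notin I_k}$. This fixes $w$, $\hat\eta$ and whether $\cE$ occurs, while $\{X_i\}_{i\in I_k}$ remain independent with law $\P$. For $i\in I_k$ let $b_i:=w_i/\sqrt{(c^2+2)n}$. On $\cE$,
\[
\|b\|\le1,\qquad\|b\|_p\le\|b\|_\infty^{1-2/p}\le A_n^\gamma,\qquad
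\sqrt n\,\bH[f]=K\sqrt{c^2+2}\,\sum_{i\in I_k}b_i\big(f(X_i)-\P[f]\big).
\]
The first bound in \eqref{eq:H} follows from Markov's inequality and Lemma~\ref{lem:maximal}, applied to $\cF_{\hat\eta}$ with $s=\max\{c_1,1\}$.

For the second, fix a coordinate $j$. The class $\{\psi_j(\cdot;\theta,\hat\eta)-\psi_j(\cdot;\theta_0,\eta_0):\theta\in\Theta_n\}$ is a translate of a subset of $\cF_{\hat\eta}$, so it satisfies \eqref{eq:entropy} with the envelope $F_{\hat\eta}+F_{\eta_0}$. Its members have $L^2(\P)$ norm at most $r_n'$. Apply Lemma~\ref{lem:maximal} with $s=r_n'+A_n^\gamma$, sum over $j$, and remove the conditioning. By subadditivity and Jensen's inequality,
\[
\sqrt n\,\E\Big[\ind_{\cE}\sup_{\theta\in\Theta_n}\|\bH[\hat\psi_\theta-\psi_0]\|\Big]
\lesssim\E\big[\omega(r_n'+A_n^\gamma)\big]\le\omega(r_n')+\omega(a_n^\gamma)\lesssim\tilde\rho_n
\]
for large $n$. Markov's inequality finishes the proof of \eqref{eq:H}.

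\medskip
\textbf{Step II.} We compare $\hat\theta$ with
\[
\bar\theta:=\theta_0-J_0^{-1}\bH[\psi_0]=\theta_0+\frac1m\sum_{i\in I_k}w_i\,\bar\psi_0(X_i).
\]
The two bounds in \eqref{eq:H} at $\theta=\theta_0$ give $\bH[\psi_0]=O_\P(n^{-1/2})$. Hence $\bar\theta\in\Theta_n$ with probability tending to one, by Assumption~\ref{asp:moment}(i) and $\tau_n\ge n^{-1/2}\log n$.

For $\theta\in\Theta_n$, Taylor's formula along the segment from $(\theta_0,\eta_0)$ to $(\theta,\hat\eta)$ gives
\[
\|\P[\hat\psi_\theta]-J_0(\theta-\theta_0)\|\le\lambda_n+\lambda_n'.
\]
By \eqref{eq:decomp},
\[
\Psi(\theta)-\bar wJ_0(\theta-\bar\theta)
=\bar w\big\{\P[\hat\psi_\theta]-J_0(\theta-\theta_0)\big\}+\bH[\hat\psi_\theta-\psi_0]+(1-\bar w)\bH[\psi_0].
\]
The last term is $O_\P(n^{-1})$, and therefore
\begin{equation}\label{eq:linear}
\sup_{\theta\in\Theta_n}\big\|\Psi(\theta)-\bar wJ_0(\theta-\bar\theta)\big\|=O_\P(n^{-1/2}\tilde\rho_n).
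\end{equation}
Take $\theta=\bar\theta$ here and use the definition \eqref{eq:def}. With probability tending to one,
\begin{equation}\label{eq:small}
\|\Psi(\hat\theta)\|\le\|\Psi(\bar\theta)\|+\epsilon_n=O_\P(n^{-1/2}\tilde\rho_n).
\end{equation}
Now \eqref{eq:decomp}, \eqref{eq:H} and \eqref{eq:small} yield
\[
\big\|\P[\psi(\cdot;\hat\theta,\eta_0)]\big\|\le r_n+\bar w^{-1}\big\|\Psi(\hat\theta)-\bH[\hat\psi_{\hat\theta}]\big\|
\le\delta_n\tau_n+O_\P(n^{-1/2})=o_\P(\tau_n).
\]
By Assumption~\ref{asp:moment}(iii), $\hat\theta\in\Theta_n$ with probability tending to one. We may thus take $\theta=\hat\theta$ in \eqref{eq:linear}, and \eqref{eq:small} gives $\hat\theta-\bar\theta=O_\P(n^{-1/2}\tilde\rho_n)$. Averaging over the folds,
\begin{equation}\label{eq:both}
\sqrt n(\hat\theta^w-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^nw_i\,\bar\psi_0(X_i)+O_\P(\tilde\rho_n)\qquad\text{for }w=\one\text{ and }w=W.
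\end{equation}
The difference of the two cases is \eqref{eq:expansion}.

\medskip
\textbf{Step III.} It remains to prove \eqref{eq:cons1} and \eqref{eq:cons2}. The moments $\P[\|\bar\psi_0\|^q]$ are bounded, and the eigenvalues of $\Sigma^2$ are bounded away from $0$ and $\infty$. Passing to subsequences, we may assume that $\Sigma^2\to\Gamma$ with $\Gamma$ positive definite. Let $\Phi$ be the distribution function of $N(0,\Gamma)$.

Let $S:=\sqrt nc^{-1}(\check\theta_0^*-\check\theta_0)$. Define $S'$ and $\xi'$ as $S$ and $\xi$, using the same data and an independent copy $W'$ of $W$. For fixed $u,u'\in\bR^d$, \eqref{eq:expansion} gives
\[
u^\top S+u'^\top S'=\sum_{i=1}^ng_i^\top\bar\psi_0(X_i)+o_\P(1),\qquad g_i:=\frac{\xi_iu+\xi_i'u'}{c\sqrt n}.
\]
Given $(W,W')$, the summands are independent and centered. In probability, $\|\xi\|^2/n$ and $\|\xi'\|^2/n$ tend to $c^2$. By Lemma~\ref{lem:weights}, $\xi^\top\xi'/n\to0$ and $\max_i|\xi_i|/\sqrt n\le A_n\to0$ in probability, and likewise for $\xi'$. It follows that, in probability,
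\[
\sum_{i=1}^ng_i^\top\Sigma^2g_i\to u^\top\Gamma u+u'^\top\Gamma u',\qquad
\sum_{i=1}^n\|g_i\|^q\le\max_{i\le n}\|g_i\|^{q-2}\sum_{i=1}^n\|g_i\|^2\to0.
\]
By Lyapunov's theorem, the conditional characteristic function of the sum converges in probability to that of $N(0,u^\top\Gamma u+u'^\top\Gamma u')$. Taking expectations, we find that $(S,S')$ converges in law to a pair of independent $N(0,\Gamma)$ vectors. The same argument with $g_i=u/\sqrt n$, starting from \eqref{eq:both} with $w=\one$, shows that $\sqrt n(\check\theta_0-\theta_0)$ converges in law to $N(0,\Gamma)$.

Given the data, $S$ and $S'$ are independent and identically distributed. Hence, for each $t\in[-\infty,\infty]^d$,
\[
\E\Big[\big\{\P_{W|X}(S\le t)-\Phi(t)\big\}^2\Big]=\P(S\le t,\,S'\le t)-2\Phi(t)\,\P(S\le t)+\Phi(t)^2\to0.
\]
Distribution functions are monotone and $\Phi$ is continuous, so P\'olya's finite-grid argument gives $\sup_t|\P_{W|X}(S\le t)-\Phi(t)|\to0$ in probability. The distribution functions of $N(0,\Sigma^2)$ and of $\sqrt n(\check\theta_0-\theta_0)$ also converge uniformly to $\Phi$. This proves \eqref{eq:cons1} and \eqref{eq:cons2}.

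Finally, suppose that the estimators are not measurable. Step II bounds their errors by measurable quantities, so it holds in outer probability. Thus $S$ lies between the two vectors $c^{-1}\bG_n^*[\bar\psi_0]\pm D_n\one$ for a measurable $D_n=o_\P(1)$. Step III applies to each of these vectors, and the conclusions for $S$ follow by monotonicity. The original estimator is handled in the same way.
\end{proof}

\subsection{Auxiliary lemmas}\label{sec:aux}

\begin{lemma}[Weights]\label{lem:weights}
Under Assumption~\ref{asp:weights}, $a_n=\E[A_n]\to0$. If $y\in\bR^n$ is independent of $W$ and $\|y\|=O_\P(\sqrt n)$, then $y^\top\xi=O_\P(\sqrt n)$.
\end{lemma}

\begin{proof}
For each $\varepsilon>0$, a union bound gives
\[
a_n\le\varepsilon+\sqrt n\int_{\varepsilon\sqrt n}^\infty\P_W(W_1\ge t)\,dt
\le\varepsilon+\varepsilon^{-1}\sup_{t\ge\varepsilon\sqrt n}t^2\,\P_W(W_1\ge t)=\varepsilon+o(1).
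\]
The matrix $M:=\E[\xi\xi^\top\ind_{\cE_n}]$ is invariant under permutations of the coordinates, and $M\one=0$. It therefore acts on $\one^\perp$ as the scalar $\operatorname{tr}(M)/(n-1)\le2(c^2+1)$. Hence $\E[(y^\top\xi)^2\ind_{\cE_n}\mid y]\le2(c^2+1)\|y\|^2$, and Chebyshev's inequality gives the second claim.
\end{proof}

For the second lemma we recall the textbook entropy bound. Let $Y(f)=(Y_1(f),\ldots,Y_m(f))$, $f\in\cF$, have independent integrable coordinate processes. Suppose that $U$ is a random variable with $R:=\sup_f\|Y(f)\|\le U$. Suppose also that, for every $\varepsilon\in(0,1]$, the set $\{Y(f):f\in\cF\}$ can be covered by at most $(a/\varepsilon)^v$ Euclidean balls of radius $\varepsilon U$. Symmetrization, followed by Dudley's bound for the resulting Rademacher process \citep[Lemma 2.3.6 and Corollary 2.2.8]{vdvw1996}, gives
\begin{equation}\label{eq:dudley}
\E\sup_{f\in\cF}\Big|\sum_{i=1}^m\big(Y_i(f)-\E Y_i(f)\big)\Big|
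\lesssim\E\int_0^R\sqrt{1+v\log(aU/x)}\,dx\lesssim\E\big[U\omega(R/U)\big].
\end{equation}
The quantities inside the last two expectations are read as zero when $U=0$.

\begin{lemma}[Maximal inequality for fixed weights]\label{lem:maximal}
Let $X_1,\ldots,X_m$ be independent with law $\P$, and let $2<p\le4$. Let $\cF$ be a suitably measurable class that satisfies \eqref{eq:entropy} with an envelope $F$ such that $\|F\|_{\P,p}\le B$. If $b\in\bR^m$ and $s>0$ satisfy
\[
\|b\|\le1,\qquad\|b\|_p\le s,\qquad\sup_{f\in\cF}\|f\|_{\P,2}\le s,
\]
then, for a constant $C$ depending only on $a$, $v$ and $B$,
\[
\E\sup_{f\in\cF}\Big|\sum_{i=1}^mb_i\big(f(X_i)-\P[f]\big)\Big|\le C\,\omega(s).
\]
\end{lemma}

\begin{proof}
Put $Z_i:=|b_i|F(X_i)$ and $\hat\sigma^2:=\sup_f\sum_ib_i^2f(X_i)^2$. Truncating the centers of a cover of $\cF$ to $[-F,F]$ does not increase their distance to any member of $\cF$. We may thus assume that the centers are bounded by $F$ in absolute value. We apply \eqref{eq:dudley} twice.

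First take $Y_i(f)=b_i^2f(X_i)^2$. If $|f|,|g|\le F$, then
\[
\|Y(f)-Y(g)\|^2\le4\sum_{i=1}^mb_i^4F(X_i)^2\big(f(X_i)-g(X_i)\big)^2.
\]
So \eqref{eq:entropy}, with $\Q$ proportional to $\sum_ib_i^4F(X_i)^2\delta_{X_i}$, shows that $U=2\|Z\|_4^2$ is admissible in \eqref{eq:dudley}. (If this measure is zero, then $Y\equiv0$.) Since $\omega(R/U)\le\omega(1)$ and $\|Z\|_4\le\|Z\|_p$,
\[
\E[\hat\sigma^2]\lesssim s^2+\E\big[\|Z\|_p^2\big]\le s^2+\big(\E\big[\|Z\|_p^p\big]\big)^{2/p}\le s^2+B^2\|b\|_p^2\lesssim s^2.
\]

Next take $Y_i(f)=b_if(X_i)$, for which $R=\hat\sigma$. Now \eqref{eq:entropy}, with $\Q$ proportional to $\sum_ib_i^2\delta_{X_i}$, shows that $U=\|Z\|$ is admissible, and $\E[U]\le B$. Monotonicity and concavity give $\omega(x)\le\omega(s)(1+x/s)$ for all $x\ge0$. Therefore
\[
\E\big[U\omega(\hat\sigma/U)\big]\le\omega(s)\big(\E[U]+\E[\hat\sigma]/s\big)\lesssim\omega(s).\qedhere
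\]
\end{proof}

\end{document}
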